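# Rigidity of sparse decompositions of polynomial dynamical systems under changes of coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system with sparsity graph $G$ splits into subsystems of dimension at most $\omega(G)$, the size of the largest past of a node. We ask whether other coordinates can do better. For every graph $G$ and almost every polynomial system of degree $d\ge3$ with this graph, we show that differentially algebraic coordinates cannot, even if one adds states and rescales time. This class contains semialgebraic, elementary and Liouvillian maps and the usual neural networks. Moreover, up to the states that have no inputs, every subsystem in such coordinates is already visible in the graph, and the reachability relation of $G$ is an invariant of the dynamics. The results also hold for explicit networks on arbitrary graphs. They fail for degree two and for general analytic coordinates.

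**Keywords:** sparsity, subsystem decomposition, exact model reduction, differential transcendence, sum-of-squares

## 1 Introduction

The cost of computing a region of attraction, a maximum positively invariant set or a global attractor grows quickly with the number of states. Schlosser and Korda [18], building on [5], showed that these sets can be assembled exactly from their counterparts for subsystems, that is, for groups of states whose dynamics involve no other states. The subsystems are read off from the sparsity graph $G$ of the vector field. For box constraints, the largest one needed has dimension $\omega(G)$, the largest number of states that directly or indirectly influence a single state. This is also the number of variables in the largest sum-of-squares (SOS) multiplier of their method.

The graph depends on the coordinates, and [18] leaves a coordinate-free theory to future work. Before searching for better coordinates, one should know whether a typical sparse system has any. The flow-box theorem decouples every system near a regular point, but its coordinates are built from the unknown flow. We therefore ask: *can coordinates given by a formula reveal subsystems that the sparsity graph does not show?* We take "formula" in the broad sense of a differentially algebraic function.

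For every graph and almost every system of degree at least three, we prove the following.

(i) No such change of coordinates lowers $\omega(G)$, even when combined with additional states and a rescaling of time.

(ii) A subsystem in such coordinates that involves a state with an input contains the whole past of that state.

(iii) The reachability relation of $G$ is invariant under such changes of coordinates.

We also give checkable conditions under which an individual network has these properties.

Subsystems in other coordinates are known as factors or exact lumpings [9]. Linear ones can be computed [15, 7], and their dependence on parameters is studied in [8]. The closest nonlinear result is due to Jaoui [10, 11], following Rosenlicht's work on scalar equations [17]. He proved that a generic polynomial vector field of degree $d\ge2$ in dimension $n\ge2$ is strongly minimal, so it has no algebraic factor of intermediate dimension. That is the case of the complete graph and algebraic maps. We treat all graphs, where factors do exist and must be classified, and we allow transcendental maps. Jaoui's theorem also covers $d=2$ and individual solutions, which ours does not.

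Our method comes from Malgrange's nonlinear differential Galois theory [13]. Casale and Weil [2, 4] deduce irreducibility of second-order equations from the size of the Galois groupoid, and Casale and Davy [3] prove that this size is semicontinuous in parameters. We combine these ideas with Poincaré's expansion of first integrals in a small parameter [16]. The new steps are a residue computation that produces infinitesimal symmetries edge by edge, and the passage from these symmetries to subsystems. No Galois theory is needed to follow the proofs.

### 1.1 Applications

For a typical sparse model, the decomposition algorithm of [18] is already optimal. Preprocessing by a polynomial, rational or elementary transformation cannot shrink the largest subsystem. Neither can a neural network, if the decoupling is to be exact.

The results also apply to Koopman eigenfunctions. Closed forms for them exist for special systems [14]. For a typical system, every eigenfunction that involves a state with an input is differentially transcendental.

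## 2 Notation

Let $G$ be a directed graph on $[n]=\{1,\dots,n\}$. The *past* $P(i)$ consists of $i$ and all nodes with a directed path to $i$, and $\omega(G):=\max_i|P(i)|$. A node is a *root* if $P(i)=\{i\}$. We write $x_I=(x_i)_{i\in I}$.

A vector field $f$ *respects* $G$ if each $f_i$ depends only on $x_i$ and on the $x_j$ with $j\to i$. The real polynomial vector fields of degree at most $d$ that respect $G$ form a vector space $\mathcal V_{G,d}$. The flow of $f$ is $\varphi_t$, its derivation is $D=\sum_i f_i\,\partial/\partial x_i$, and $\mathcal L$ denotes the Lie derivative.

Domains are connected, and real analytic functions are identified with their holomorphic extensions. For an analytic map $h$, we denote by $W_h$ the span of the differentials of its components over the meromorphic functions.

In auxiliary variables $y$ we put $\partial_i=\partial/\partial y_i$, $T=\sum_i\partial_i$ and $\mathbf 1=(1,\dots,1)$. The coefficient of $y^\alpha$ in a series $b$ is $[y^\alpha]b$. The unit vectors are $e_i$.

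## 3 Coordinate-free subsystems

**Definition 1 (Differentially algebraic map).** An analytic map is *differentially algebraic* (DA) if its components and all their partial derivatives generate a field of finite transcendence degree over $\mathbb C(x)$.

**Remark 1.** The derivatives of $h\circ\Phi$ are polynomials in the $(\partial^\alpha h)\circ\Phi$ and the $\partial^\alpha\Phi$. Those of a local inverse $\Phi^{-1}$ are rational in the $(\partial^\alpha\Phi)\circ\Phi^{-1}$. Substitution preserves polynomial relations, so the class is closed under composition and local inversion.

It contains algebraic, elementary, Liouvillian and Pfaffian functions, and hence networks with tanh, sigmoid or softplus activations. Semialgebraic maps, including ReLU networks, are DA on each component of a dense open set. Our results apply on arbitrarily small open sets, so they cover these maps too.

**Definition 2 (Factor).** An analytic map $h$ is a *factor* of $f$ if $\mathcal L_fW_h\subset W_h$.

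This holds whenever $h$ obeys a closed equation $Dh=g\circ h$, since $Dh$ is then constant on the fibres of $h$. The maps $x_{P(i)}$ are factors.

**Definition 3 (Coordinate-free width).** A *DA lifting* of $f$ consists of a DA immersion $\Phi$ of an open subset of $\mathbb R^n$ into some $\mathbb R^{n'}$, a DA function $\kappa>0$ and a vector field $g$ such that
$$\Phi'(x)f(x)=\kappa(x)\,g(\Phi(x)).$$
A subsystem decomposition of the lifting is a cover $I_1,\dots,I_m$ of $[n']$ such that each $g_{I_l}(z)$ is a function of $z_{I_l}$. We denote by $\omega_{\rm DA}(f)$ the minimum of $\max_l|I_l|$ over all DA liftings and their decompositions.

We allow the time change $\kappa$ because it does not affect invariant sets or attractors. Clearly $\omega_{\rm DA}(f)\le\omega(G)$ if $f$ respects $G$.

**Example 1.** The inequality can be strict. For $\dot x_1=-x_1$, $\dot x_2=-x_2+x_1^2$, the function $h=x_2+x_1^2$ satisfies $\dot h=-h$. So $\omega_{\rm DA}(f)=1$, although $\omega(G)=2$.

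### 3.1 Optimality of the sparsity graph

Besides generic systems, we treat the following networks.

**Assumption 1.** We have $f_i=p_i(x_i)+\varepsilon q_i(x)$ with real polynomials $p_i,q_i$, and:

1. Each $p_i$ has degree at least $3$ and simple complex zeros, and $p_i'(r)/p_i'(r')\notin\mathbb Q$ for distinct zeros $r,r'$.
2. If $j\to i$ and $p_i(r)=p_j(r')=0$, then $p_i'(r)/p_j'(r')$ is not a negative integer.
3. For $j\ne i$, the polynomial $q_i$ depends on $x_j$ exactly when $j\to i$, and $\deg_{x_j}q_i<\deg p_j$. Also $\deg_{x_i}q_i\le\deg p_i-2$.
4. The real number $\varepsilon$ is transcendental over the field generated by the coefficients of $p$ and $q$.

**Example 2.** Take all $p_i$ equal to the Nagumo nonlinearity $p(s)=s(1-s)(s-a)$ with $a$ irrational. The values of $p'$ at the zeros are $-a$, $a(1-a)$ and $a-1$, so conditions 1 and 2 hold. Any linear coupling with nonzero weights on the edges satisfies condition 3. Condition 4 excludes only countably many $\varepsilon$.

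**Theorem 1.** *Let $G$ be any directed graph. Suppose that $f$ satisfies Assumption 1, or that $f\in\mathcal V_{G,d}$ with $d\ge3$ has algebraically independent coefficients over $\mathbb Q$. The latter holds for Lebesgue almost every $f\in\mathcal V_{G,d}$. Then:*

*(a) If a DA factor $h$ of $f$ depends on $x_j$ and $j$ is not a root, then $dx_l\in W_h$ for all $l\in P(j)$. That is, near a generic point $x_{P(j)}$ is a function of $h$.*

*(b) $\omega_{\rm DA}(f)=\omega(G)$.*

Theorem 1 follows from Theorems 2 and 3 below. If $G$ has no roots, (a) says that every DA factor is locally a reparametrization of a coordinate subsystem $x_I$.

**Remark 2.** The exception for roots is necessary. If $1$ and $2$ are roots, then $\int dx_1/f_1-\int dx_2/f_2$ is an elementary first integral that depends on $x_1$ without determining it.

**Corollary 1.** *For $f$ as in Theorem 1, a scalar DA factor depends only on the roots. This applies to first integrals and Koopman eigenfunctions.*

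**Proof:** Here $\dim W_h\le1$, whereas $|P(j)|\ge2$ for every non-root $j$. $\Box$

**Corollary 2.** *Let $f,\tilde f$ be as in Theorem 1 for graphs $G,\tilde G$ on $[n]$. If a DA local diffeomorphism $\tilde x=\Phi(x)$ carries $f$ to $\tilde f$, then some permutation $\sigma$ satisfies $\sigma(P(i))=\tilde P(\sigma(i))$ for all $i$.*

**Proof:** By Remark 1, both systems have the same DA factors. Let $W_j$ and $\tilde W_l$ be the spans of $dx_{P(j)}$ and $d\tilde x_{\tilde P(l)}$.

Fix a non-root $j$. The form $dx_j$ is a combination of those $d\tilde x_l$ for which $x_j$ depends on $\tilde x_l$, so one of these $\tilde x_l$ depends on $x_j$. Theorem 1(a) for $f$ gives $W_j\subset\tilde W_l$. Thus $l$ is not a root, and Theorem 1(a) for $\tilde f$ gives $\tilde W_l\subset W_j$. By symmetry, the pasts of non-roots define the same family of spaces for both systems. By Corollary 1, the differentials of the roots also span the same space.

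Dimensions of intersections of these spaces are cardinalities of intersections of the index sets. By inclusion–exclusion, some permutation maps roots onto roots and the pasts of non-roots onto the pasts of non-roots. It has the required property, because for a non-root $j$ the set $P(j)$ is the smallest such past containing $j$. $\Box$

### 3.2 Adapted frames

Let $f$ be a polynomial vector field that respects $G$. We use flow-box coordinates that are compatible with the graph.

Near a point $x^0$ at which no $f_i$ vanishes, solve $Dy_i=1$ with $y_i=0$ on $\{x_i=x_i^0\}$. This can be done within the subsystem $x_{P(i)}$, and $dy_i=dx_i/f_i$ at $x^0$. Hence $y$ is a chart in which $D=T$, and $y_{P(i)}$ and $x_{P(i)}$ are functions of each other. We call $y$ and its translates *adapted charts*. Their inverses are examples of the following objects.

**Definition 4 (Adapted frame).** An *adapted frame* is a tuple $\psi$ of formal series $\psi_i\in\mathbb C[[y_{P(i)}]]$ with $T\psi=f(\psi)$.

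The defining equation is equivalent to
$$\psi_i(y)=\psi_i(y-y_i\mathbf 1)+\int_0^{y_i}f_i\big(\psi(y-s\mathbf 1)\big)\,ds. \tag{1}$$
Solving (1) degree by degree shows that the restrictions $\psi_i|_{y_i=0}$ can be chosen freely and determine $\psi$. So the $k$-jets of adapted frames form an affine space $Y_k$ with coordinates
$$\psi_{i,\alpha}=[y^\alpha]\psi_i,\qquad \alpha\in\mathbb N^{P(i)\setminus\{i\}},\quad|\alpha|\le k .$$
These include $x_i=\psi_{i,0}$. Every other coefficient of degree at most $k$ is a polynomial over $\mathbb Q$ in these and in the coefficients of $f$.

The flow acts on adapted frames by $\psi\mapsto\varphi_t\circ\psi$. Its generator on $Y_k$ is the polynomial vector field
$$D^{(k)}\psi_{i,\alpha}=[y^\alpha]f_i(\psi).$$

**Definition 5 (Maximality).** The field $f$ is *$G$-maximal* if, for every $k\ge0$, all rational first integrals of $D^{(k)}$ are constant.

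This is our elementary substitute for saying that the Galois groupoid is as large as $G$ allows.

Finally, let $\mathfrak g$ be the Lie algebra of formal vector fields $v=\sum_i v_i\partial_i$ with
$$v_i\in\mathbb C[[y_{P(i)}]],\qquad Tv_i=0,\qquad v_i(0)=0.$$
Equivalently, $v_i$ is a series without constant term in the differences $y_l-y_i$, $l\in P(i)$. If $\psi$ is adapted and $v\in\mathfrak g$, then $\psi\circ\exp(sv)$ is adapted.

## 4 Factors and liftings of maximal systems

The idea of this section is that an invariant DA object can have only finitely many independent deformations under $\mathfrak g$. We formulate this for pairs $(\theta,c)$ of a one-form and a function, on which Lie derivatives act componentwise.

**Lemma 1.** *Let $f$ be $G$-maximal and let $y$ be an adapted chart on $U$. Let $L\supset\mathbb C(x)$ be a field of meromorphic functions on $U$, closed under the $\partial/\partial x_i$ and of finite transcendence degree $M$ over $\mathbb C(x)$. Let $\mathcal W$ be an $L$-vector space of pairs $(\theta,c)$ with coefficients in $L$, such that $\mathcal L_f\mathcal W\subset\mathcal W$.*

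*Suppose that $j$ is not a root and $\theta(\partial_j)\not\equiv0$ for some $(\theta,c)\in\mathcal W$. Then $(d(y_l-y_j),0)$ lies in the meromorphic span of $\mathcal W$ for every $l\in P(j)$.*

**Proof:** Choose a basis $(\theta_\nu,c_\nu)$ of $\mathcal W$ and a point at which it is holomorphic and linearly independent. Translate $y$ so that it vanishes there, and put $\psi^0=y^{-1}$.

For an adapted frame $\psi$ near $\psi^0$, let $A_\psi(y)$ be the matrix whose rows are the coefficients of $(\psi^*\theta_\nu,\,c_\nu\circ\psi)$. Fix a maximal square submatrix $A^J_\psi$ that is invertible for $\psi=\psi^0$, $y=0$, and set
$$N_\psi=(A^J_\psi)^{-1}A_\psi.$$
A first-order variation $\dot A$ gives $\dot N=0$ exactly when the rows of $\dot A$ lie in the row space of $A$.

*Step 1: first integrals.* Let $K=\mathbb C(Y_k)$, and let $K'$ be generated over $L$ by the coordinates $\psi_{i,\alpha}$ with $\alpha\neq0$. Both fields are stable under $D^{(k)}$, and $K'$ has transcendence degree at most $M$ over $K$.

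The Taylor coefficients of $N_\psi$ of degree less than $k$ belong to $K'$ and are holomorphic near the jet of $\psi^0$. Along $\varphi_t\circ\psi$, the rows of $A_\psi$ vary by $\psi^*\mathcal L_f(\theta_\nu,c_\nu)$, which lies in the row space. So these coefficients are first integrals of $D^{(k)}$.

*Step 2: at most $M$ of them are independent.* We use a standard argument [12]. Suppose that first integrals $u_1,u_2,\ldots\in K'$ satisfy a linear relation $\sum b_\nu u_\nu=0$ over $K$. Take a shortest one, with $b_1=1$. Applying $D^{(k)}$ gives a shorter relation, so $D^{(k)}b_\nu=0$ for all $\nu$. By maximality, $b_\nu\in\mathbb C$.

Applied to monomials, this shows that any $M+1$ first integrals in $K'$ are algebraically dependent over $\mathbb C$. Hence the map sending the $k$-jet of $\psi$ to the truncation of $N_\psi$ has differential of rank at most $M$, also at $\psi^0$.

*Step 3: symmetries.* On polynomial fields $v\in\mathfrak g$ consider the linear map
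$$v\mapsto\frac{d}{ds}\Big|_{s=0}N_{\psi^0\circ\exp(sv)}.$$
All its truncations have rank at most $M$, so its kernel $\mathfrak s$ has codimension at most $M$. For $v\in\mathfrak s$, the pairs $\mathcal L_v(\theta,c)$ with $(\theta,c)\in\mathcal W$ lie in the span of $\mathcal W$.

Since $j$ is not a root, the polynomials without constant term in the differences $y_l-y_j$, $l\in P(j)$, form an infinite-dimensional space. It therefore contains some $a\ne0$ such that $a\partial_j$ and all $(y_l-y_j)a\partial_j$, $l\in P(j)$, lie in $\mathfrak s$. With $b=y_l-y_j$ we obtain
$$\mathcal L_{ba\partial_j}(\theta,c)-b\,\mathcal L_{a\partial_j}(\theta,c)=a\,\theta(\partial_j)\,(db,0).$$
The left side lies in the span of $\mathcal W$, and $a\,\theta(\partial_j)\not\equiv0$. $\Box$

**Theorem 2.** *Every $G$-maximal vector field satisfies statements (a) and (b) of Theorem 1.*

**Proof:** No $f_i$ vanishes identically, since $x_i$ would then be a first integral. By analytic continuation we may shrink domains, so we fix an adapted chart $y$. In each use of Lemma 1, $L$ is generated by the given DA functions and their derivatives.

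*First integrals.* Let $F$ be a DA first integral. The line spanned by $(dF,1)$ is stable under $\mathcal L_f$ and contains no nonzero pair with second entry $0$. Lemma 1 gives
$$\partial_jF=0\quad\text{for every non-root } j. \tag{2}$$

*Statement (a).* The function $y_i$ can depend on $x_j$ only if $j\in P(i)$. By the chain rule there is a node $i$ with $j\in P(i)$ and $\partial_ih\not\equiv0$. Put
$$P=P(i)\supset P(j),\qquad \eta=(y_l-y_i)_{l\in P\setminus\{i\}}.$$
Lemma 1, applied to the $L$-span of the pairs $(dh_\nu,0)$, shows that the components of $d\eta$ lie in $W_h$. Since $D\eta=0$ and $Dx_i\ne0$, the functions $(\eta,x_i)$ are coordinates on $\mathbb C^P$. It remains to show that $dx_i\in W_h$.

Suppose not. Discard dependent components of $h$, and complete $(h,x_i)$ by further states $x_S$ to a chart $\Psi$ onto a polydisc. Fix a point $x^1$ in its domain and define
$$\rho(x)=\Psi^{-1}\big(h(x),x_i^1,x_S^1\big).$$
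This map is DA by Remark 1. Since $\eta$ is a function of $h$, we have $\eta\circ\rho=\eta$. So $F=\rho_P$ is the point of $\mathbb C^P$ with coordinates $(\eta(x),x^1_i)$.

Thus $F$ and $\eta$ are functions of each other, and the components of $F$ are DA first integrals. By (2), $\partial_iF=0$, and hence $\partial_i\eta=0$. But every component of $\partial_i\eta$ equals $-1$, a contradiction.

*Statement (b).* We may assume $\omega:=\omega(G)\ge2$. Choose $j$ with $|P(j)|=\omega$, and suppose that a DA lifting has a decomposition with all $|I_l|<\omega$.

Put $\tilde f=f/\kappa$, and let $W_l$ be the $L$-span of the components of $d\Phi_{I_l}$. These spaces are stable under $\mathcal L_{\tilde f}$ and have dimension less than $\omega$. Together they span all one-forms, because $\Phi$ is an immersion. We use the identities
$$(\mathcal L_{\tilde f}\theta)(\tilde f)=\mathcal L_{\tilde f}\big(\theta(\tilde f)\big),\qquad \mathcal L_f\theta=\kappa\,\mathcal L_{\tilde f}\theta\ \text{ if }\theta(f)=0. \tag{3}$$
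They show that $W_l^0=\{\theta\in W_l:\theta(f)=0\}$ is stable under $\mathcal L_f$.

Each $W_l^0$ annihilates $\partial_j$. If $W_l^0=W_l$, then $\Phi_{I_l}$ consists of first integrals and (2) applies. Otherwise $\dim W_l^0\le\omega-2$. This is too small to contain the $\omega-1$ independent forms $d(y_i-y_j)$, $i\in P(j)\setminus\{j\}$, so Lemma 1 applies.

Now take $\theta\in W_l$ and $\theta'\in W_{l'}$ with $\theta(\tilde f)=\theta'(\tilde f)=1$. By (3), the span of $(\theta-\theta',1)$ and $(W^0_l+W^0_{l'})\times\{0\}$ is stable under $\mathcal L_f$. Its elements with second entry $0$ annihilate $\partial_j$, while $d(y_i-y_j)$ does not for $i\ne j$. Lemma 1 gives $\theta(\partial_j)=\theta'(\partial_j)$.

Call this common value $c$. Every $W_l$ annihilates $\partial_j-c\tilde f$, so $\partial_j=c\tilde f$. This is impossible, because $f=\partial_1+\dots+\partial_n$ and $n\ge2$. $\Box$

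## 5 Maximality of sparse systems

We prove maximality for the networks of Assumption 1 by expanding around the uncoupled system. Generic systems are then treated by expanding around one such network. Both steps use the following form of the specialization principle of [3].

**Lemma 2.** *Let $\Bbbk\subset\mathbb C$ be a field, and let $\Xi_\varepsilon$ be a vector field in the variables $z$ with coefficients in $\Bbbk[z,\varepsilon]$. Suppose that $\Xi_{\varepsilon_0}$ has a nonconstant rational first integral for some $\varepsilon_0$ transcendental over $\Bbbk$. Then there is a formal series $H=H_0+\varepsilon H_1+\cdots$ with $H_m\in\mathbb C(z)$, $\Xi_\varepsilon H=0$ and $H_0$ nonconstant.*

**Proof:** See the Appendix. $\Box$

### 5.1 The uncoupled system

In this subsection $p$ and $q$ satisfy conditions 1–3 of Assumption 1. We put
$$\delta_l=p_l(x_l)\,\frac{\partial}{\partial x_l},\qquad\delta=\sum_l\delta_l,\qquad u_i=\frac{q_i}{p_i}.$$
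Let $\mathbb F\supset\mathbb C$ be a field, on which these derivations act trivially.

**Lemma 3.** *If $u\in\mathbb F(x)\setminus\{0\}$ and $\delta u=\mu u$ with $\mu\in\mathbb C$, then $\mu=0$ and $u\in\mathbb F$.*

**Proof:** We use induction on $n$, the case $n=0$ being trivial. At a zero $r$ of $p_n$ write $u=c\,(x_n-r)^m+\cdots$ with $0\ne c\in\mathbb F(x_1,\dots,x_{n-1})$. Comparing leading terms gives $\delta c=(\mu-mp_n'(r))c$. By induction, $c\in\mathbb F$ and $\mu=mp_n'(r)$.

This holds at every zero of $p_n$, so condition 1 forces $\mu=0$ and $m=0$. Now $u-c$ is annihilated by $\delta$ and vanishes on $x_n=r$. By what we just proved, it must be zero. $\Box$

The next lemma isolates the contribution of a single edge.

**Lemma 4.** *Let $B_1,\dots,B_n\in\mathbb F[\zeta_1,\dots,\zeta_n]$ and $u\in\mathbb F(x)$ satisfy*
$$\delta u=\sum_{m=1}^nB_m(\delta_1,\dots,\delta_n)\,u_m. \tag{4}$$
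*Then for each edge $j\to i$ there are two distinct zeros $r$ of $p_i$ such that $B_i(\lambda e_j-\lambda e_i)=0$ for $\lambda=p_i'(r)$.*

**Proof:** Let $c$ be a nonzero coefficient of a positive power of $x_j$ in $q_i$. By the degree bounds in condition 3, there are zeros $r_l$ of $p_l$, for $l\ne i,j$, at which $c$ remains a nonzero polynomial in $x_i$. Its degree is at most $\deg p_i-2$, so it is nonzero at two zeros of $p_i$.

Let $r_i$ be either of them and put $\lambda=p_i'(r_i)$. Substituting $x_l=r_l$ for all $l\ne j$ turns $q_i$ into a polynomial $\bar q(x_j)$ with $1\le\deg\bar q<\deg p_j$.

For $l\ne j$, the simple zero $r_l$ admits a local coordinate $z_l=(x_l-r_l)+\cdots$ with $\delta_lz_l=p_l'(r_l)z_l$. Expand the elements of $\mathbb F(x)$ as iterated Laurent series in these $z_l$, in any fixed order, with coefficients in $\mathbb F(x_j)$. Let $\operatorname{Res}$ extract the coefficient of $z_i^{-1}\prod_{l\ne i,j}z_l^0$. Then
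$$\operatorname{Res}\delta_i=-\lambda\operatorname{Res},\qquad\operatorname{Res}\delta_j=\delta_j\operatorname{Res},\qquad\operatorname{Res}\delta_l=0\quad(l\ne i,j).$$
Moreover $\operatorname{Res}u_i=\bar q/\lambda$. For $m\ne i$ we have $\operatorname{Res}u_m=0$, since $u_m$ contains no negative power of $z_i$. So (4) gives
$$(\delta_j-\lambda)\operatorname{Res}u=\lambda^{-1}B_i(\delta_je_j-\lambda e_i)\,\bar q .$$

The operator $B_i(\delta_je_j-\lambda e_i)-B_i(\lambda e_j-\lambda e_i)$ is divisible by $\delta_j-\lambda$. If $B_i(\lambda e_j-\lambda e_i)\ne0$, there is thus some $v\in\mathbb F(x_j)$ with
$$p_jv'-\lambda v=\bar q. \tag{5}$$
A pole of $v$ away from the zeros of $p_j$ would be a pole of the left side. A pole of order $m$ at a zero $r'$ would require $mp_j'(r')+\lambda=0$, which condition 2 excludes. So $v$ is a polynomial. The left side of (5) is then constant or has degree at least $\deg p_j$, a contradiction. $\Box$

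Two vector fields per edge suffice to generate $\mathfrak g$ up to any order. The linear part of the following argument is familiar from formation control [6].

**Lemma 5.** *Let $\mathfrak h\subset\mathfrak g$ be a Lie subalgebra that contains all fields in $\mathfrak g$ without terms of degree at most $k$. Suppose that, for every edge $j\to i$, it contains*
$$E_\mu=\big(e^{\mu(y_j-y_i)}-1\big)\partial_i$$
*for two nonzero values $\mu=\lambda,\lambda'$ with $\lambda'/\lambda\notin\mathbb Q$. Then $\mathfrak h=\mathfrak g$.*

**Proof:** Fix an edge $j\to i$ and put $s=y_j-y_i$. We have
$$[E_\mu,E_\nu]=(\mu-\nu)E_{\mu+\nu}+\nu E_\nu-\mu E_\mu .$$
Hence $E_{\lambda'+m\lambda}\in\mathfrak h$ for all $m\ge0$. These exponents are distinct and nonzero. By Vandermonde's determinant, $s^m\partial_i\in\mathfrak h$ for all $m\ge1$.

For distinct $l,j,i$ we have
$$[(y_l-y_j)\partial_j,\,(y_j-y_i)\partial_i]=(y_l-y_j)\partial_i.$$
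Induction on the length of a shortest path from $l$ to $i$ gives $(y_l-y_i)\partial_i\in\mathfrak h$ for all $i$ and all $l\in P(i)$.

Return to the fixed edge and put $w_l=y_l-y_j$ for $l\in P(i)\setminus\{i,j\}$. Then $w_l\partial_i\in\mathfrak h$, and
$$[w_l\partial_i,\;w^\alpha s^{m+1}\partial_i]=-(m+1)\,w_lw^\alpha s^m\partial_i .$$
Starting from $s^{m+|\alpha|}\partial_i$, we obtain $w^\alpha s^m\partial_i$ for every $(\alpha,m)\ne0$. As $i$ runs through the non-roots, these fields span $\mathfrak g$ up to terms of degree greater than $k$. $\Box$

### 5.2 Networks and generic systems

**Theorem 3.** *The vector fields in Theorem 1 are $G$-maximal.*

**Proof:** We first treat $f=p+\varepsilon q$ under Assumption 1. Suppose that some $D^{(k)}$ has a nonconstant rational first integral. Regard $\varepsilon$ as a variable, and take $H=H_0+\varepsilon H_1+\cdots$ from Lemma 2. We show that $H_0$ is constant, which is a contradiction.

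*Step 1: coordinates.* For an adapted frame $\psi$ with $\psi(0)=x$ and all $p_i(x_i)\neq0$, put
$$\gamma_i(y)=\int_{x_i}^{\psi_i(y)}\frac{ds}{p_i(s)} .$$
Thus $\psi_i$ is the image of $x_i$ under the flow of $p_i$ for time $\gamma_i$. Taylor's formula reads
$$u(\psi)=\sum_\beta\frac{\gamma^\beta}{\beta!}\,\big(\delta_1^{\beta_1}\cdots\delta_n^{\beta_n}u\big)(x). \tag{6}$$
The $x_i$ and the coefficients $\gamma_{i,\alpha}=[y^\alpha]\gamma_i$, for $\alpha\in\mathbb N^{P(i)\setminus\{i\}}$ with $1\le|\alpha|\le k$, are birational coordinates on $Y_k$. This change of coordinates does not involve $\varepsilon$. We have
$$T\gamma_i=1+\varepsilon u_i(\psi),\qquad D^{(k)}\gamma_{i,\alpha}=\varepsilon\,[y^\alpha]\big(u_i(\psi)-u_i(x)\big). \tag{7}$$
By the first equation, up to degree $k$ we have $\gamma=\gamma^0+O(\varepsilon)$, where
$$\gamma_i^0(y)=y_i+\sum_\alpha\gamma_{i,\alpha}\,(y-y_i\mathbf 1)^\alpha$$
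does not involve $x$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the $\gamma_{i,\alpha}$.

*Step 2: the first two orders.* At order $\varepsilon^0$, the equation $D^{(k)}H=0$ reads $\delta H_0=0$. So $H_0\in\mathbb F$ by Lemma 3. Define
$$\ell_i(b)=\sum_\alpha\frac{\partial H_0}{\partial\gamma_{i,\alpha}}\,[y^\alpha]b,\qquad B_i(\zeta)=\ell_i\big(e^{\zeta_1\gamma^0_1+\dots+\zeta_n\gamma^0_n}-1\big).$$
Each $B_i$ is a polynomial over $\mathbb F$, since $\ell_i$ ignores terms of degree greater than $k$. By (6) and (7), the equation at order $\varepsilon^1$ is
$$\delta H_1+\sum_iB_i(\delta_1,\dots,\delta_n)\,u_i=0 .$$
By Lemma 4 and condition 1, for each edge $j\to i$ there are two values $\lambda$ with irrational ratio such that
$$\ell_i\big(e^{\lambda(\gamma_j^0-\gamma_i^0)}-1\big)=0. \tag{8}$$

*Step 3: the symmetries of $H_0$.* The $\gamma_{i,\alpha}$ are coordinates on the affine space $Z$ of $k$-jets of maps $\gamma^0$ with
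$$\gamma_i^0\in\mathbb C[[y_{P(i)}]],\qquad\gamma^0(0)=0,\qquad T\gamma^0=\mathbf 1.$$
A field $v\in\mathfrak g$ acts on $Z$ by $\gamma^0\mapsto\exp(sv)\circ\gamma^0$. The generator $\hat v$ of this action satisfies
$$\hat vH_0=\sum_i\ell_i(v_i\circ\gamma^0).$$
The map $v\mapsto\hat v$ preserves brackets and depends only on the $k$-jet of $v$. So $\mathfrak h=\{v\in\mathfrak g:\hat vH_0=0\}$ is a Lie algebra. By (8) it satisfies the hypotheses of Lemma 5, and hence $\mathfrak h=\mathfrak g$.

Invertible jets form a dense open subset of $Z$, and there the fields $\hat v$ span the tangent space. Indeed, a tangent vector at $\gamma^0$ is the jet of a tuple $\xi$ with $\xi_i\in\mathbb C[[y_{P(i)}]]$, $T\xi=0$ and $\xi(0)=0$. It equals $\hat v$ for $v=\xi\circ(\gamma^0)^{-1}\in\mathfrak g$. Therefore $dH_0=0$. This proves the theorem under Assumption 1.

*Generic systems.* By Example 2 and the first part, $\mathcal V_{G,d}$ contains a $G$-maximal field $f^*$. Choose $b\in\mathcal V_{G,d}$ and $\varepsilon_0\in\mathbb R$ such that $\varepsilon_0$ and the coefficients of $b$ are algebraically independent over the field generated by the coefficients of $f^*$.

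Then $f^*+\varepsilon_0b$ is $G$-maximal. Otherwise, Lemma 2 would give a nonconstant first integral $H_0$ of some $D^{(k)}$ for $f^*$.

The coefficients of $f^*+\varepsilon_0b$ are algebraically independent over $\mathbb Q$. So an automorphism of $\mathbb C$ carries them to those of any other $f\in\mathcal V_{G,d}$ with this property. Automorphisms preserve maximality, because the formulas for $D^{(k)}$ are defined over $\mathbb Q$. $\Box$

## 6 Examples

### 6.1 Cascade structure

Let $p(s)=s(1-s)(s-a)$ with $a=1/\sqrt2$, and consider
$$\dot x_1=p(x_1),\qquad\dot x_i=p(x_i)+\frac{x_{i-1}-x_i}{\pi i}\quad(i=2,\dots,n).$$
Each equation involves at most two states, yet $\omega(G)=n$. It is observed in [18] that subsystem decompositions do not lower the dimension of a cascade. Assumption 1 holds with $\varepsilon=1/\pi$, so $\omega_{\rm DA}(f)=n$. No DA lifting removes this obstacle.

The same example shows that some restriction on the coordinates is necessary. The eigenvalues at the origin are $-a$ and $-a-1/(\pi i)$ for $i\geq2$. They are distinct and lie in $(-2a,-a]$, so there are no resonances. By Poincaré's linearization theorem [1], an analytic chart near the origin splits the system into $n$ scalar linear equations. By Corollary 1, the $n-1$ coordinates belonging to the eigenvalues other than $-a$ are not DA.

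### 6.2 Cherry structure

The bound $d\ge3$ is sharp. Let $G$ have the edges $1\to i$ for $i=2,\dots,n$, and let $f\in\mathcal V_{G,2}$ with $f_1\not\equiv0$. Then $f_i=a_ix_i^2+b_i(x_1)x_i+c_i(x_1)$ for $i\geq 2$. Let $M_i(x_1)$ be a fundamental matrix of
$$f_1M_i'=\begin{pmatrix}b_i&c_i\\-a_i&0\end{pmatrix}M_i .$$
Applying the Möbius transformation $M_i(x_1)^{-1}$ to $x_i$ gives a DA first integral $F_i$. The chart $(x_1,F_2,\dots,F_n)$ decouples the system completely, so $\omega_{\rm DA}(f)=1<2=\omega(G)$. This agrees with Lemma 5: a quadratic node supplies only the exponents $\lambda$ and $-\lambda$.

The cherry and tree networks of Van der Pol oscillators in [18] are cubic. Their graphs have no roots, and $\omega(G)$ equals $4$ and $6$ respectively. For almost every cubic perturbation that respects these graphs, the values $4$ and $6$ are optimal among all DA liftings, and every DA factor is locally a reparametrized coordinate subsystem. Theorem 1 makes no claim about the unperturbed models.

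## 7 Conclusion

For almost every sparse polynomial system of degree at least three, the quantity $\omega(G)$ of [18] is an invariant of the dynamics under all differentially algebraic transformations. The same is true of the reachability relation of the graph. Within this class, a coordinate-free decomposition can improve on the graph only for exceptional systems.

The lower bound concerns exact subsystem decompositions. It does not restrict approximate reductions or other sparse SOS relaxations. Two cases remain open. One is to determine the graphs for which Theorem 1 holds in degree two. The other is to treat generic systems in which some $f_i$ are required not to depend on $x_i$, as in chains of integrators.

## A Appendix

**Proof of Lemma 2:** Write the first integral as $A/B$ with polynomials $A,B$. The conditions that $B\,\Xi_{\varepsilon_0}A=A\,\Xi_{\varepsilon_0}B$ and that $A,B$ are linearly independent are polynomial equations and inequations over $\Bbbk(\varepsilon_0)$ in their coefficients. By the Nullstellensatz, they have a solution over a finite Galois extension of $\Bbbk(\varepsilon_0)$.

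The Galois conjugates of this solution are first integrals. Their elementary symmetric functions lie in $\Bbbk(\varepsilon_0)(z)$. These are not all constant, since otherwise the solution itself would be constant.

Because $\varepsilon_0$ is transcendental, we obtain $\tilde H\in\Bbbk(\varepsilon,z)$ that depends on $z$ and satisfies $\Xi_\varepsilon\tilde H=0$. Expand it as a Laurent series $\sum_m\tilde H_m(z)\varepsilon^m$, and let $m_0$ be the first index for which $\tilde H_m$ is nonconstant. Then $H=\sum_{m\ge m_0}\tilde H_m\varepsilon^{m-m_0}$ has the required properties. $\Box$
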